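# Lower Bounds for Performative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on a sample can change both that sample and the population it represents. Rodemann et al. (2026) bound the resulting errors from above and infer a trade-off between changing data and learning from them. How much of this trade-off is unavoidable? We give matching, dimension-free upper and lower bounds when all units follow one unknown response rule with sensitivity $\varepsilon$. Repeated retraining with an $L$-Lipschitz risk minimizer keeps the classical rate $1/n$ exactly when $\varepsilon^2(1+L)\le1$. Beyond this threshold, its exponent falls continuously and reaches zero at $\varepsilon=1$. We then bound every learner. If $\varepsilon>1$ and a share $s$ of the population reacts, the minimax excess risk over $T$ rounds is of order
$$\frac1n+\min\Big\{s^2,\ \frac{sT}{n\log(e+n/T)}\Big\}.$$
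The intuition is that an accurate model carries traces of the units it was fitted on. Units that react to their own traces cease to be representative.

## 1 Introduction

Predictions about people often change what those people do. Perdomo et al. (2020) formalize this as performative prediction, and Brown et al. (2022) let the effects accumulate over time. Rodemann, Fischer-Abaigar, Bailie and Muandet (2026) add a statistical complication: the training sample is drawn only once, and it reacts too.

Their bounds suggest three conclusions. First, errors are amplified geometrically, with base $\varepsilon(1+L)$ (their Theorem 3.7, where $L$ is called $L_a$). Second, the sample may confirm a model that the population refutes, which they call an *empirical echo chamber*. Third, learning gets harder as more units react, and the initial fit has the best guarantee (their Corollary 3.11).

Upper bounds alone cannot establish these conclusions. The difficulty might come from the analysis, from the choice of algorithm, or from exposing the sample to more deployments than the population. We separate these possibilities by giving sample and population the same response rule and the same deployments, and by allowing any algorithm.

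### 1.1 Summary of Contributions

Theorem 3.5 determines the worst-case excess risk of repeated empirical risk minimization (RERM) for every sensitivity, sample size and round. Theorem 3.7 gives the minimax rate over all learners. The table shows the excess risk in the worst round when all units may react.

| Sensitivity | RERM | Best learner |
|---|---|---|
| $\varepsilon^2(1+L)\le1$ | $1/n$ | $1/n$ |
| $\varepsilon<1<\varepsilon^2(1+L)$ | $n^{-2\log(1/\varepsilon)/\log(1+L)}$ | $1/n$ |
| $\varepsilon\ge1$ | constant after $\Theta(\log n)$ rounds | constant after $\Theta(n)$ rounds |

### 1.2 Running Example

An employment agency follows a random panel of job seekers. Each month it fits a model to the panel and deploys it nationwide. Panel members behave like everybody else and are not told that they were sampled. For how many months does the panel remain informative about the country?

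## 2 Learning From One Sample Under Full Performativity

Data lie in a compact subset $\mathcal Z$ of the centered ball of radius 2 in $\mathbb R^\nu$. Models lie in a compact convex Euclidean set $\Theta$. For a loss $\ell$, the risk is $\mathscr R(d,\theta)=\mathbb E_{Z\sim d}\,\ell(Z,\theta)$. All norms are Euclidean and all gradients are in $\theta$.

**Definition 2.1 (Response Rule).** A response rule is a map $\phi:\mathcal Z\times\Theta\to\mathcal Z$. After the deployments $\theta_1,\dots,\theta_t$, a unit that started at $z$ is at $\Phi_t(z)$, where
$$\Phi_0(z)=z,\qquad \Phi_t(z)=\phi(\Phi_{t-1}(z),\theta_t).$$
The *responsive set* is $\mathcal A=\{z:\phi(z,\theta)\ne z\text{ for some }\theta\}$.

The sample $Z_1,\dots,Z_n$ is drawn i.i.d. from $d_0$ and has empirical distribution $\widehat d_0$. The population $d_t$ and the sample $\widehat d_t$ are the images of $d_0$ and $\widehat d_0$ under $\Phi_t$. We call $d_0(\mathcal A)$ the *response rate*.

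**Definition 2.2 (Learner and Excess Risk).** A learner chooses $\theta_{t+1}$, possibly at random, from the individual histories of the sampled units up to time $t$. It knows $\nu$, $\Theta$, $\ell$ and the numerical parameters of the problem, but not $(\mathcal Z,d_0,\phi)$. Its excess risk in round $t$ is
$$\mathcal E_t=\mathscr R(d_t,\theta_{t+1})-\min_{\theta\in\Theta}\mathscr R(d_t,\theta).$$
RERM is the learner $\theta_{t+1}=\arg\min_\theta\mathscr R(\widehat d_t,\theta)$.

### 2.1 On the Cost of Having Only a Sample

In RQ1–RQ3 of Rodemann et al., the population is frozen, reacts once, or becomes fully observable. Here it reacts to every deployment and is never observed.

We evaluate each model on the population as it stands when the model is fitted. Their performative excess risk is evaluated one reaction later. That adds the cost of anticipating an unknown rule, which even a learner with access to $d_t$ pays. Such a learner has $\mathcal E_t=0$, so $\mathcal E_t$ isolates the cost of sampling. We ask two questions.

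**(RQ A)** How large can $\mathcal E_t$ be under RERM?

**(RQ B)** How small can any learner keep $\mathcal E_0,\dots,\mathcal E_{T-1}$?

## 3 Matching Bounds on Performative Predictions

**Condition 3.1.** The loss is $1$-strongly convex in $\theta$, and $\nabla\ell(z,\theta)$ is $L$-Lipschitz in each argument, where $L\ge1$.

**Condition 3.2.** $\|\phi(z,\theta)-\phi(z',\theta')\|\le\varepsilon\|z-z'\|+\varepsilon\|\theta-\theta'\|$.

Condition 3.1 is a normalized form of the convexity and smoothness conditions of Rodemann et al., with $L_a=L$. By Minkowski's inequality, Condition 3.2 implies their joint Wasserstein sensitivity for every order $p$. All lower bounds use the quadratic loss
$$\ell(z,\theta)=\tfrac12\|\theta-Lz\|^2,\qquad\Theta=\{\theta:\|\theta\|\le2L\},\tag{1}$$
so the examples satisfy their three standing conditions.

Throughout, put
$$r=\min\{\varepsilon,1\},\qquad\rho=\varepsilon(1+L),\qquad\Lambda=\log(e+n/T).$$
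Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$ and $L$. We write $d[g]=\mathbb E_{Z\sim d}\,g(Z)$.

The upper bounds rest on two lemmas. The first is standard. The second is a vector, mean-square form of a stability bound of Feldman and Vondrák (2018). All proofs are in Appendix A.

**Lemma 3.3 (From Gradients to Risk).** Let $F$ be differentiable and $1$-strongly convex on $\Theta$, with minimizer $\theta^*$. Suppose $\theta\in\Theta$ and $w$ satisfy $\langle w,\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. Then
$$\tfrac12\|\theta-\theta^*\|^2\le F(\theta)-F(\theta^*)\le\tfrac12\|\nabla F(\theta)-w\|^2.$$

**Lemma 3.4 (Stability).** Let $S$ consist of $b$ i.i.d. draws from $d_0$, with empirical distribution $\widehat d_S$. Let $S^{(i)}$ be $S$ with its $i$-th entry redrawn. Suppose a bounded vector-valued function $g_S$ satisfies, for all $i$ and an independent $Z\sim d_0$,
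$$\mathbb E\sup_z\|g_S(z)-g_{S^{(i)}}(z)\|^2\le\beta^2,\qquad\mathbb E\|g_S(Z)-d_0[g_S]\|^2\le V.$$
Then $\mathbb E\|\widehat d_S[g_S]-d_0[g_S]\|^2\le2V/b+16\beta^2$.

### 3.1 RQ A: Repeated Retraining

**Theorem 3.5 (Exact Rate of RERM).** For all $\varepsilon>0$, $n\ge1$ and $T\ge0$, RERM satisfies
$$\sup\ \mathbb E\,\mathcal E_T\ \asymp\ \frac{r^{2T}}n+\min\Big\{r^T,\frac{\rho^T}n\Big\}^2.$$
The supremum is over all instances, of any dimension, that satisfy Conditions 3.1 and 3.2.

We make three observations. First, neither the Wasserstein term $n^{-1/\nu}$ nor an entropy integral is needed in this setting. Second, the base $\rho=\varepsilon(1+L)$ found by Rodemann et al. is exact. Third, the example behind the second term is an echo chamber: on every sample the final training loss is zero, yet the model is wrong about at least half of the population.

**Corollary 3.6 (Threshold for the Classical Rate).** For $\varepsilon\le1$, the supremum of $\mathbb E\,\mathcal E_T$ under RERM, over all rounds and instances, is of order $n^{-\alpha}$, where
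$$\alpha=\min\Big\{1,\frac{2\log(1/\varepsilon)}{\log(1+L)}\Big\}.$$
For $\varepsilon\ge1$, the excess risk can be of constant order after $\lceil\log n/\log\rho\rceil$ rounds.

The exponent comes from a race. Differences between units fade like $\varepsilon^T$, while one unit's influence on the model grows like $\rho^T/n$. The sample can be singled out only to the extent that both are present.

### 3.2 RQ B: The Change–Learn Trade-Off for Every Learner

Define
$$\mathfrak M(n,T,s)=\sup_{\nu,\Theta,\ell}\ \inf_{\text{learner}}\ \sup_{\mathcal Z,d_0,\phi}\ \max_{0\le t<T}\mathbb E\,\mathcal E_t,$$
subject to Conditions 3.1 and 3.2 and to $d_0(\mathcal A)\le s$.

**Theorem 3.7 (Minimax Excess Risk).** Let $n\ge2$, $T\ge1$ and $0<s\le1$.

**I)** If $\varepsilon>1$, then
$$\mathfrak M(n,T,s)\asymp\frac1n+\min\Big\{s^2,\frac{sT}{n\Lambda}\Big\}.$$

**II)** If $\varepsilon=1$, the same upper bound holds, and it is tight for $T\ge64n$.

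**III)** If $\varepsilon<1$, then $\mathfrak M(n,T,1)\asymp1/n$ uniformly in $T$.

With $m=sn$ reacting sample units in expectation, the second term in I) equals $\frac m{n^2}\min\{m,T/\Lambda\}$. Two learners attain the upper bound. One never retrains. The other splits the sample into groups and retires each group after about $\Lambda$ rounds. Adding noise, reweighting or inspecting individual histories cannot beat the better of the two by more than a constant.

**Structural insight:** In the lower bound, each reacting unit consists of a common part and an individual part, both in unknown directions. To recover the common part, the learner must average many units. Their individual parts then appear in the deployed model. A unit that finds its own part in the model starts drifting toward an uninformative state. Unsampled units follow the same rule but never find themselves in the model. Every accurate deployment therefore uses up part of the sample.

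**Key takeaways:** The change–learn trade-off binds every learner. When $\varepsilon>1$ and $s^2\ge1/n$, keeping the initial fit is minimax optimal precisely for $T\gtrsim m\log(e+n/m)$. When $\varepsilon<1$, a sample can last forever, although RERM may use it at a polynomially worse rate.

## 4 Illustration of the Rates

For $L=1$, the geometric factor of Rodemann et al. is bounded only for $\varepsilon<0.5$. By Corollary 3.6, RERM keeps the rate $1/n$ up to $\varepsilon=1/\sqrt2\approx0.707$. Its rate is about $n^{-0.64}$ at $\varepsilon=0.8$ and $n^{-0.30}$ at $\varepsilon=0.9$.

Their job seeker study has $n=60147$ and $m=1816$. Take $s=m/n$ and ignore constants. The second term in Theorem 3.7 I) then reaches $1/n$ after about 190 rounds and reaches $s^2$ after about 4,900 rounds. These figures indicate worst-case orders and are not estimates for those data.

## 5 Related Work, Limitations and Outlook

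**Related work:** The closest work is Rodemann et al. (2026), from which we take the framework and the notions of echo chamber and change–learn trade-off. Li et al. (2025) analyze retraining on fresh samples. Recent lower bounds concern computation (Anagnostides et al., 2026), the number of deployments (Farina and Perdomo, 2026) and multi-agent learning from noisy observations (Mahrous and Di Pietro, 2026). They do not address the reuse of a reacting sample.

Sample reuse is the subject of adaptive data analysis (Dwork et al., 2015a). Our strategy of tracing sampled units and then neutralizing them follows Hardt and Ullman (2014) and Steinke and Ullman (2015). Tracing by correlation appears in Dwork et al. (2015b) and Attias et al. (2024). Here the attack must be carried out by one fixed Lipschitz rule that each unit applies by itself. Zrnic and Hardt (2019) prove upper bounds for analysts modeled as contractive dynamical systems. Storing the sample in the iterates is familiar from Amir et al. (2021).

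Our upper bounds combine stability (Bousquet and Elisseeff, 2002), the gradient correction of Shamir et al. (2014) and the rotating panels of survey practice (see Bailar, 1975).

**Limitations:** The rules are deterministic and involve no interference between units. This strengthens the lower bounds but restricts the upper bounds. Every model is shown to all units. The dimension grows in our examples, polynomially in $n$, $T$ and $1/s$ for Theorem 3.7 and exponentially in $n$ for Theorem 3.5. Some growth is necessary for Theorem 3.7, since adding noise permits nearly $n^2$ adaptive scalar queries at constant accuracy (Bassily et al., 2016).

**Outlook:** We have not determined the minimax rate for $\varepsilon=1$ and $T\ll n$, nor its exact dependence on a fixed dimension.

## 6 Summary and Conclusion

We determined how long one sample can represent a population that reacts to the models fitted on it. Retraining on the whole sample loses the classical rate once $\varepsilon^2(1+L)>1$. Other learners keep that rate for all $\varepsilon<1$. From $\varepsilon=1$ on, the sample can be exhausted in $O(n)$ rounds, whatever the learner does.

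## A Proofs

We use the theorem of Kirszbraun (1934): a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. For the loss (1), note that $\mathcal E_t=\frac12\|\theta_{t+1}-L\mu_t\|^2$, where $\mu_t$ is the mean of $d_t$.

### A.1 Proof of Lemma 3.3

The first inequality is strong convexity at the minimizer. For the second, strong convexity at $\theta$ and the assumption on $w$ give
$$F(\theta^*)-F(\theta)\ge\langle\nabla F(\theta)-w,\theta^*-\theta\rangle+\tfrac12\|\theta^*-\theta\|^2\ge-\tfrac12\|\nabla F(\theta)-w\|^2.\qquad\square$$

### A.2 Proof of Lemma 3.4

Put $\tilde g_S=g_S-d_0[g_S]$. Let $X_i$ be the average of $\tilde g_{S^{(i)}}(Z_i)$ over the redrawn entry, and let $\mathbb E_i$ integrate out $Z_i$. Then $\mathbb E_iX_i=0$. For $j\ne i$, Jensen's inequality gives
$$\mathbb E\|X_i\|^2\le V,\qquad\mathbb E\|\tilde g_S(Z_i)-X_i\|^2\le4\beta^2,\qquad\mathbb E\|X_i-\mathbb E_jX_i\|^2\le4\beta^2.$$
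Since $\mathbb E_iX_i=\mathbb E_jX_j=0$,
$$\mathbb E\langle X_i,X_j\rangle=\mathbb E\langle X_i-\mathbb E_jX_i,\ X_j-\mathbb E_iX_j\rangle\le4\beta^2.$$
Hence $\mathbb E\|\frac1b\sum_iX_i\|^2\le V/b+4\beta^2$. The claim follows from $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. $\square$

### A.3 Proof of Theorem 3.5

**Upper bound.** The set $\Phi_t(\mathcal Z)$ has diameter at most $4r^t\le4\varepsilon^t$. Redraw one sampled unit and mark the resulting run by primes. Put
$$\Delta_t=\sup_z\|\Phi_t(z)-\Phi_t'(z)\|,\qquad A_t=\Delta_t+4\varepsilon^t/n.$$
The gradients of the two empirical risks at time $t$ differ by at most $LA_t$. Lemma 3.3 thus gives $\|\theta_{t+1}-\theta'_{t+1}\|\le LA_t$. By Condition 3.2,
$$A_{t+1}\le\varepsilon A_t+\varepsilon LA_t=\rho A_t,$$
so $A_t\le4\rho^t/n$.

Let $g_S(z)=\nabla\ell(\Phi_T(z),\theta_{T+1})$. Redrawing a unit changes $g_S$ by at most $L(1+L)A_T$, and the range of $g_S$ has diameter at most $4Lr^T$. The vector
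$$\xi=\widehat d_0[g_S]-d_0[g_S]=\nabla\mathscr R(\widehat d_T,\theta_{T+1})-\nabla\mathscr R(d_T,\theta_{T+1})$$
therefore satisfies
$$\|\xi\|\le4Lr^T,\qquad\mathbb E\|\xi\|^2\lesssim\frac{r^{2T}}n+\frac{\rho^{2T}}{n^2},\tag{2}$$
where the second bound is Lemma 3.4. Lemma 3.3 gives $\mathcal E_T\le\frac12\|\xi\|^2$, which proves the upper bound.

**Lower bound, first term.** Let $d_0$ be uniform on $\{\pm1\}\subset\mathcal Z=[-1,1]$ and let $\phi(z,\theta)=rz$. Then $\mathbb E\,\mathcal E_T=L^2r^{2T}/(2n)$. For $T\le1$ this dominates the second term up to constants, so assume $T\ge2$.

**Lower bound, second term.** The population is uniform on $2n$ types, represented by the standard basis vectors $e_j\in\mathbb R^{2n}$. Let $\mathcal H$ be the finite set consisting of $0$ and all possible sample means of these vectors. Distinct elements of $\mathcal H$ are at distance at least $1/n$.

*1. Encoding the sample.* Put $\sigma_t=\varepsilon L\rho^{t-1}$ for $1\le t<T$. If $\rho\le1$, let $\psi_t(h)=\sigma_th$. If $\rho>1$, choose Euclidean vectors $\psi_t(h)$, $h\in\mathcal H$, with $\psi_t(0)=0$ and
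$$\|\psi_t(h)-\psi_t(h')\|^2=1-\exp(-\sigma_t^2\|h-h'\|^2).$$
They exist because the Gaussian kernel is positive semidefinite. In both cases $\|\psi_t(h)\|\le1$, and for $h\ne h'$,
$$\tfrac12\min\{1,\sigma_t/n\}\le\|\psi_t(h)-\psi_t(h')\|\le\sigma_t\|h-h'\|.\tag{3}$$
Distances under $\psi_t$ are at most $\rho$ times those under $\psi_{t-1}$. For $\rho>1$ this follows from $1-e^{-\rho^2u}\le\rho^2(1-e^{-u})$. Kirszbraun's theorem thus provides $\varepsilon$-Lipschitz maps $f_1,\dots,f_{T-1}$ with
$$f_1(Lh)=\psi_1(h),\qquad f_t\big((1+L)\psi_{t-1}(h)\big)=\psi_t(h)\quad(2\le t<T)$$
for all $h\in\mathcal H$. In particular, $f_t(0)=0$.

*2. Reading off membership.* Let $\zeta=\min\{r^{T-1},\frac12,\sigma_{T-1}/(2n)\}$. By (3), the origin and the points $(r^{T-1}e_j,\psi_{T-1}(h))$ are pairwise at distance at least $\zeta$. So there is a real $r$-Lipschitz function $f_T$ with $f_T(0)=0$ and
$$f_T\big(r^{T-1}e_j,\psi_{T-1}(h)\big)=r\zeta\,\mathbf 1\{h_j>0\}.$$

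*3. The rule.* A data point has blocks $z=(x_0,\dots,x_{T-1},v_1,\dots,v_{T-1},y)$. Write $\theta[\cdot]$ for the corresponding blocks of $\theta$. Let $\mathcal Z$ be the ball of radius 2, and let $\phi(z,\theta)$ be the projection onto $\mathcal Z$ of the point with blocks
$$\begin{aligned}
x_0^+&=0,& x_t^+&=rx_{t-1}\quad(1\le t<T),\\
v_1^+&=f_1(\theta[x_0]),& v_t^+&=f_t(v_{t-1}+\theta[v_{t-1}])\quad(2\le t<T),\\
y^+&=f_T(x_{T-1},v_{T-1}).
\end{aligned}$$
Each output block is an $\varepsilon$-Lipschitz function of its argument. Each block of $z$ and of $\theta$ occurs in at most one argument. Condition 3.2 follows.

*4. The trajectory.* Start type $j$ at $x_0=e_j$, with all other blocks zero. Let $h$ be the sample mean of $x_0$. RERM deploys $L$ times the current sample mean. By induction, type $j$ has
$$x_t=r^te_j,\qquad v_t=\psi_t(h)$$
at time $1\le t<T$, with all other blocks zero. The projection is never active. At time $T$, only $y=r\zeta\,\mathbf 1\{h_j>0\}$ remains.

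Every sampled unit then has $y=r\zeta$, while at least half of the population has $y=0$. On every sample,
$$\mathcal E_T\ge(r\zeta)^2/8\gtrsim\min\{r^T,\rho^T/n\}^2.\qquad\square$$

### A.4 Proof of Corollary 3.6

Let $\varepsilon\le1$. The first term in Theorem 3.5 has maximum $1/n$. The second equals $\varepsilon^{2T}\min\{1,(1+L)^T/n\}^2$. If $\rho\le1$, it is at most $n^{-2}$, and $\alpha=1$. If $\rho>1$, it peaks within one round of $T=\log n/\log(1+L)$, where it has order $n^{-2\log(1/\varepsilon)/\log(1+L)}$. The claim for $\varepsilon\ge1$ is Theorem 3.5 with $r=1$. $\square$

### A.5 Proof of Theorem 3.7: Upper Bounds

Reserve $\lceil n/2\rceil$ units. Let $\bar\theta$ minimize the empirical risk of their initial data, and let $w_0$ be the gradient of that risk at $\bar\theta$. By (2) with $T=0$,
$$\mathbb E\|\nabla\mathscr R(d_0,\bar\theta)-w_0\|^2\lesssim1/n.\tag{4}$$

*1. Never retraining.* Units outside $\mathcal A$ never move, so $\|\nabla\mathscr R(d_t,\bar\theta)-\nabla\mathscr R(d_0,\bar\theta)\|\le4Ls$. By (4) and Lemma 3.3, always deploying $\bar\theta$ gives $\mathbb E\,\mathcal E_t\lesssim1/n+s^2$. This suffices if $T>n/2$, since then $sT/(n\Lambda)\ge s^2/4$. Assume from now on that $T\le n/2$.

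*2. Rotating groups.* Put
$$\bar\rho=\max\{\rho,2\},\qquad\tau=1+\Big\lfloor\frac{\log(n/T)}{2\log\bar\rho}\Big\rfloor,\qquad K=\lceil T/\tau\rceil,\qquad b=\lfloor n/(2K)\rfloor.$$
Then $\tau\gtrsim\Lambda$, $b\ge n/(4K)$ and $\bar\rho^{2(\tau-1)}\le n/T\le4b$.

Form $K$ disjoint groups of $b$ unreserved units, and use each for $\tau$ consecutive rounds. While group $B$ is in use, let $\theta_{t+1}$ minimize
$$F_t(\theta)=\frac1b\sum_{i\in B}\Big(\ell(\Phi_t(Z_i),\theta)-\langle\nabla\ell(Z_i,\bar\theta)-w_0,\theta\rangle\Big).$$
With $g_t(z,\theta)=\nabla\ell(\Phi_t(z),\theta)-\nabla\ell(z,\bar\theta)$, we have $\nabla F_t(\theta)=w_0+\widehat d_B[g_t(\cdot,\theta)]$.

Let $\hat s$ be the share of $B$ that starts in $\mathcal A$, so that $\mathbb E\hat s^2\le s$. Lemma 3.3 gives $\|\theta_{t+1}-\bar\theta\|\le\|\nabla F_t(\bar\theta)-w_0\|\le4L\hat s$. Hence
$$\|g_t(z,\theta_{t+1})\|\le4L\,\mathbf 1_{\mathcal A}(z)+4L^2\hat s.\tag{5}$$

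*3. Stability within a group.* Condition on all units outside $B$. Replace one $Z_i$, $i\in B$, by an independent copy $Z_i'$, and define $\Delta_t$ as in A.3. At the first round $t_0$ in which $B$ is used, $\Delta_{t_0}=0$. Put
$$\omega=4L\big(\mathbf 1_{\mathcal A}(Z_i)+\mathbf 1_{\mathcal A}(Z_i')\big)+8L^2\hat s,$$
so that $\mathbb E\omega^2\lesssim s$. By Lemma 3.3 and (5),
$$\|\theta_{t+1}-\theta_{t+1}'\|\le\|\nabla F_t'(\theta_{t+1})-\nabla F_t(\theta_{t+1})\|\le L\Delta_t+\omega/b.$$
Thus $\Delta_{t+1}\le\rho\Delta_t+\varepsilon\omega/b$, and $\Delta_t\le\varepsilon\bar\rho^{\,t-t_0}\omega/b$. Lemma 3.4 therefore applies to $g_t(\cdot,\theta_{t+1})$ with
$$V\lesssim s,\qquad\beta^2\lesssim s\bar\rho^{2(\tau-1)}/b^2\lesssim s/b.$$

*4. Conclusion.* For every $\theta$,
$$\nabla\mathscr R(d_t,\theta)-\nabla F_t(\theta)=\big(\nabla\mathscr R(d_0,\bar\theta)-w_0\big)+(d_0-\widehat d_B)[g_t(\cdot,\theta)].$$
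Evaluate this at $\theta_{t+1}$. Lemma 3.3, (4) and Step 3 yield
$$\mathbb E\,\mathcal E_t\lesssim\frac1n+\frac sb\lesssim\frac1n+\frac{sT}{n\Lambda}.$$
Choosing the better of the two learners proves the upper bound in I), and does so for every $\varepsilon>0$.

For III), apply this bound with horizon $T_0=\lceil\log n/(2\log(1/\varepsilon))\rceil$, for which $T_0/\log(e+n/T_0)\lesssim1$. From round $T_0$ on, use RERM. The first bound in (2) holds whatever models were deployed earlier, and gives $\mathcal E_t\le8L^2\varepsilon^{2t}\lesssim1/n$. $\square$

### A.6 Proof of Theorem 3.7: Lower Bounds

**The term $1/n$.** Take $\phi(z,\theta)=rz$ on $[-1,1]$. For $\varepsilon\ge1$, no unit responds. Consider the two populations on $\{\pm1\}$ with means $\pm1/(4\sqrt n)$. Their $n$-fold products have Kullback–Leibler divergence at most $3/16$, hence total variation distance below $1/2$. Under one of them, $\theta_1$ fails to have the correct sign with probability at least $1/4$. So $\mathbb E\,\mathcal E_0\gtrsim1/n$, which also completes III).

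**The performative term.** Let $\varepsilon\ge1$. Fix $0<a\le s/64$, to be chosen in Step 7, and set
$$\delta=\sqrt{a/s}\le\tfrac18,\qquad N=\lceil16n/\delta^2\rceil,\qquad\eta=\frac s{16n},\qquad D=n+\Big\lceil\frac{16T(N+2)}{\eta^2}\Big\rceil.$$

*1. The instance.* Split $\mathbb R^{TD}$ into orthogonal blocks of dimension $D$, indexed by $t=0,\dots,T-1$. In each block, independently draw a uniformly random orthonormal frame $c_t,u_t,e_{t,1},\dots,e_{t,N}$. For a type $i\le N$ and an angle $y\in[0,\pi/2]$, put
$$z_t(i,y)=c_t+(\cos y)\,e_{t,i}+(\sin y)\,u_t.$$
Let $\mathcal Z$ consist of these points and the origin. The population has mass $s/N$ at each $z_0(i,0)$ and mass $1-s$ at the origin.

The rule sends the origin and the last block to the origin. Otherwise,
$$\phi(z_t(i,y),\theta)=z_{t+1}(i,y^+),\qquad y^+=\min\Big\{\frac\pi2,\ \varepsilon y+\big(|\langle\theta/L,e_{t,i}\rangle|-\eta\big)_+\Big\}.$$
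All types coincide at $y=\pi/2$, where $y^+=\pi/2$, so the rule is well defined. Its response rate is $s$.

*2. Sensitivity.* The rule is $1$-Lipschitz in $\theta$. Now fix $\theta$ and compare two data points.

- Points in different blocks are at distance $2$, and each is at distance $\sqrt2$ from the origin. These distances do not grow.
- Different types in one block have squared distance $2-2\sin y\sin y'$. This does not grow, because angles never decrease.
- Points of the same type in one block are at distance $2\sin(|y-y'|/2)$. The difference of angles grows by a factor of at most $\varepsilon$. So does the distance, because $\sin x$ increases and $(\sin x)/x$ decreases on $(0,\pi/4]$.

Hence Condition 3.2 holds for every choice of frames.

*3. The learner is confined to the span of its sample.* Fix a learner. Let $I$ be the set of sampled types, $y_{t,i}$ the angle of type $i$ at time $t$, and $W_t$ the linear span of the sample at time $t$. Write $\vartheta_t=\theta_{t+1}/L$, and let $w_t$ be its orthogonal projection onto $W_t$.

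Condition on each sampled unit's type, the learner's randomness and the frames before block $t$. This fixes all angles $y_{t,i}$, while the frame in block $t$ is still uniform. Condition further on the sample points at time $t$. This fixes $\vartheta_t$. The conditional law of the frame is invariant under all orthogonal maps of the block that fix $W_t$ pointwise.

Since $\dim W_t\le n$ and $\|\vartheta_t\|\le2$, each vector $f$ of that frame satisfies
$$\mathbb E\langle\vartheta_t-w_t,f\rangle^2\le4/(D-n).$$
By Markov's inequality and a union bound, with probability at least $3/4$,
$$|\langle\vartheta_t-w_t,f\rangle|\le\eta\quad\text{for all }t\text{ and all frame vectors }f\text{ of block }t.\tag{6}$$
Markov's inequality also gives $|I|\le4sn$ with probability at least $3/4$. We work on the intersection of these events, which has probability at least $1/2$.

*4. Unsampled types do not drift.* For $i\notin I$, the vector $e_{t,i}$ is orthogonal to $W_t$. By (6), $y_{t,i}=0$ for all $t$. Therefore
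$$\|\mu_t-sc_t\|\le s\big(N^{-1/2}+n/N\big)\le s\delta/2.$$
Call round $t$ *accurate* if $\|\vartheta_t-sc_t\|\le s\delta$. In every other round,
$$\mathcal E_t\ge\tfrac12(s\delta/2)^2=sa/8.\tag{7}$$

*5. Every accurate round uses up part of the sample.* Let $I_t=\{i\in I:y_{t,i}<\pi/2\}$ and $x_{t,i}=(|\langle\vartheta_t,e_{t,i}\rangle|-\eta)_+$. Write $w_t=\sum_{i\in I}\lambda_iz_t(i,y_{t,i})$. Since $1-\sin y\le\cos y$ on $[0,\pi/2]$,
$$\langle w_t,c_t-u_t\rangle=\sum_{i\in I_t}\lambda_i(1-\sin y_{t,i})\le\sum_{i\in I_t}|\langle w_t,e_{t,i}\rangle|\le\sum_{i\in I_t}x_{t,i}+2n\eta,$$
where the last step uses (6). In an accurate round, the left side is at least $s(1-\sqrt2\delta)-2\eta\ge3s/4-2\eta$. Together with Bessel's inequality, this gives
$$\sum_{i\in I_t}x_{t,i}\ge\frac s2,\qquad\sum_{i\in I_t}x_{t,i}^2\le s^2\delta^2=sa.$$
From $\min\{x,a\}\ge x-x^2/(4a)$, we conclude that every accurate round has
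$$\sum_{i\in I_t}\min\{x_{t,i},a\}\ge\frac s4.\tag{8}$$

*6. Each type can supply only so much.* For $i\in I$, let $Q_i=\sum_{t:\,i\in I_t}\min\{x_{t,i},a\}$. Until it reaches $\pi/2$, the angle grows by at least $x_{t,i}$ in round $t$. Thus
$$Q_i\le\pi/2+a\le2.$$
For $\varepsilon>1$ we get more. If $Q_i\ge a$, consider the first round in which its partial sum reaches $a$. That partial sum is below $2a$, and the next angle is at least $a$. From then on the angle is multiplied by at least $\varepsilon$ in each round, until it reaches $\pi/2$. So $i$ belongs to at most $1+\log_\varepsilon(2/a)$ further sets $I_t$. In either case,
$$Q_i\le a\big(3+\log_\varepsilon(2/a)\big)\le C_\varepsilon\,a\log(e/a).$$
By (8) and $|I|\le4sn$, there are at most $16n\max_iQ_i$ accurate rounds.

*7. Choice of $a$.* For $\varepsilon=1$ and $T\ge64n$, take $a=s/64$. At most $32n\le T/2$ rounds are accurate.

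For $\varepsilon>1$, put $q=\min\{1,T/(n\Lambda)\}$ and $a=c\min\{s,q\}$ with $0<c\le1/64$. We have $\log(e/q)\le1+\Lambda+\log\Lambda\le2\Lambda$. Since $x\log(e/x)$ increases on $(0,1]$,
$$a\log(e/a)\le c\log(e/c)\cdot q\log(e/q)\le2c\log(e/c)\,\frac Tn.$$
For $c$ small enough, depending only on $\varepsilon$, at most $T/2$ rounds are accurate.

In both cases, (7) gives
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\ge\frac{sa}{32},$$
where the expectation includes the frames. Some fixed choice of frames satisfies the same inequality. This proves the lower bounds in I) and II). $\square$
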